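\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\newcommand{\cK}{\mathcal K}
\newcommand{\fm}{\mathfrak m}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

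\title{Testing Diagram Populations via Finite Mean Embeddings:\\
Minimax Exponents for Arbitrary Alternatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mean embedding detects a difference between populations of persistence
diagrams only when that difference survives averaging and truncation.
Optimality of such tests has been proved one alternative class at a time,
each time with a specially constructed hard family. We prove it for
arbitrary classes of population contrasts, up to a subpolynomial factor,
under a bounded-density condition. To each class we attach a certified
sample size $\fm$, defined only through projections of the contrasts onto
a list of finite-dimensional subspaces. For every $\eta>0$, the minimax
sample complexity lies between $c_\eta\fm^{1-\eta}$ and $C\fm$. The
constants do not depend on the class, the dimension, or the diagram
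cardinality. Thus a Bonferroni combination of fixed mean-embedding tests
attains every minimax exponent, and additive embeddings suffice for
contrasts between mean counting measures. The same theorem holds for every
bounded alternative set in the Gaussian sequence model. It gives a
covering-type characterization of testing rates without smoothness,
convexity, or symmetry assumptions. The main probabilistic result shows
that a random signal is nearly undetectable as soon as each fixed
projection of it obeys a chi-square deviation bound. A sparse example
shows that the subpolynomial factor cannot be replaced by a constant.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A persistence diagram lists the birth and death times of topological
features in a data set. Diagrams cannot be added, so two populations are
usually compared after each diagram has been mapped to a vector. The test
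then measures the distance between two sample means. Information is
discarded twice in this process. Averaging retains only a first moment,
and an implementation retains only finitely many coordinates.

\citet{Bagchi2026} study what remains. They show that geometric separation
can disappear under averaging. For structured alternatives they derive
certificates, namely lower bounds on the separation of mean embeddings that
hold throughout the class and survive orthogonal truncation. A certificate
gives a sufficient sample size. Their matching lower bound needs a separate
information comparison, which they verify for particular hard families and
restricted scales. This leaves open a converse question. Suppose that no
choice of embeddings has a good certificate. Is the testing problem then
hard, or could a different kind of test succeed?

We show that the problem is hard. Let $\lambda$ be a reference measure, and
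describe the difference between two populations by a density contrast
$h\in L^2(\lambda)$. The alternative is an arbitrary set $\cT$ of bounded
contrasts. A finite-dimensional subspace $V$ defines an embedding whose
population signal is $\|\Pi_Vh\|$, where $\Pi_V$ is the orthogonal
projection. Put
\begin{equation}
\label{eq:certified}
\fm(\cT):=\inf_{V_1,V_2,\ldots}\ \sup_{h\in\cT}\ \inf_{k\geq1}\
\frac{\sqrt{t_k\dim V_k}+t_k}{\|\Pi_{V_k}h\|^2},
\qquad t_k:=\log(ek).
\end{equation}
The numerator charges for the retained dimension and for the position of
the embedding in the list. The definition involves no tests, priors, or
likelihoods. Our main theorem states that the minimax sample complexity
$m^*(\cT)$, taken over all tests, satisfies
$$
c_\eta\,\fm(\cT)^{1-\eta}\leq m^*(\cT)\leq C\,\fm(\cT)
\qquad\text{for every }\eta\in(0,1).
$$

The upper bound combines familiar devices. The lower bound is the
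contribution of this paper. It says that statistics of higher order,
embeddings learned from the data, and mixture likelihood ratios never
improve on a list of fixed second-order statistics by a polynomial factor.
Its proof uses only the Hilbert geometry of $\cT$, so it also applies to
other sample spaces and to Gaussian signal detection.

The argument begins with duality. If $\fm(\cT)$ is large, there is a random
contrast that each fixed projection is unlikely to expose. We must show
that no other statistic exposes it either. We split its law into components
whose Gaussian convolutions satisfy a Poincar\'e inequality, at an
information cost controlled by the detectability of the signal. Within a
component, we bound every cumulant tensor through the covariance. These two
steps give an inequality that contracts the divergence from the null each
time the signal is weakened. Iterating it proves the lower bound.

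\paragraph{Related work.}
Minimax estimation rates are described in great generality by metric
entropy \citep{YangBarron1999}. Testing rates are known for many specific
classes \citep{IngsterSuslina2003,Baraud2002}, and for quadratically convex
orthosymmetric constraints through Kolmogorov widths \citep{Neykov2023}.
\citet{JiaPolyanskiy2025} pose an entropy-type characterization of testing
complexity as a long-term goal, and they relate testing to estimation under
orthosymmetry. Formula~\eqref{eq:certified} gives such a characterization
at the level of exponents. \citet{Abdalla2026} bound the detection radius
of a set from below by a geometric parameter and give conditions under
which that bound is sharp. The preprint \citet{Blocks2027} compares testing
affinity with the smallest second moment of a mixture likelihood. That
comparison leaves an optimization over priors, whereas the question here is
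which statistics suffice.

Aggregated projection tests are due to \citet{BaraudHuetLaurent2003}, and
aggregated kernel tests are studied by \citet{Schrab2023}. For diagrams,
\citet{HanKimKim2026} obtain optimal rates over Sobolev classes of
intensity functions. These optimality results concern particular
alternatives. In form, \eqref{eq:certified} resembles the majorizing
measure theorem of \citet{Talagrand1987}, which reduces Gaussian suprema to
union bounds over linear functionals. That theorem is not used here.

\paragraph{Organization of the paper.}
Section~\ref{sec:setting} defines the testing problems and the embeddings.
Section~\ref{sec:minimax} states the minimax theorem and its consequences.
Section~\ref{sec:probability} develops the probability theory behind the
lower bound. Section~\ref{sec:discussion} discusses limitations. All proofs
are in the appendix.

\section{Diagram Populations and Finite Embeddings}
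\label{sec:setting}

Throughout, $c$ and $C$ denote positive universal constants that may change
between lines. Subscripts record any further dependence.

\subsection{Two levels of comparison}

We use the notation of \citet{Bagchi2026}. Let
$\mathbb H_L=\{(b,d):0\leq b<d\leq L\}$, and let $\mathcal D_n$ be the space
of multisets of at most $n$ points of $\mathbb H_L$ with the bottleneck
metric. The padded counting measure $\widetilde N_D$ places unit mass at
each point of $D$ and mass $n-|D|$ at an absence state $\varnothing$.

Each diagram determines a probability measure $\xi_D$ on a space
$\mathcal S$, in one of two ways.
\begin{enumerate}
\item[(L)] \textbf{Law level.} Take $\mathcal S=\mathcal D_n$ and
$\xi_D=\delta_D$.
\item[(A)] \textbf{Additive level.} Take
$\mathcal S=\mathbb H_L\cup\{\varnothing\}$ and $\xi_D=\widetilde N_D/n$.
\end{enumerate}
For a diagram law $P$, write $\mu_P=\E_P\xi_X$. At level (L) this is $P$
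itself, and $\mathcal D_n$ may be replaced by any separable metric space.
At level (A) it is the normalized mean counting measure, and the points of
a diagram may be arbitrarily dependent.

\begin{assumption}[Dominated contrasts]
\label{ass:dominated}
A probability measure $\lambda$ on $\mathcal S$ and a constant $\kappa\geq1$
are fixed. The set $\cT\subseteq\cH:=L^2(\lambda)$ is nonempty, and each
$h\in\cT$ satisfies $\int h\,d\lambda=0$ and $0\leq1+h\leq\kappa$.
\end{assumption}

In particular, $\|h\|^2\leq\kappa$ on $\cT$. The null and alternative
classes are
\begin{align*}
\mathfrak H_0&:=\{(P,Q):\mu_P=\mu_Q\leq\kappa\lambda\},\\
\mathfrak A(\cT)&:=\{(P,Q):\mu_P,\mu_Q\leq\kappa\lambda,\
\mu_Q-\mu_P=h\lambda\text{ for some }h\in\cT\}.
\end{align*}
We observe independent samples $X_i\sim P$ and $Y_i\sim Q$. Let $m^*(\cT)$
be the smallest per-group sample size at which some test has both error
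probabilities at most $1/4$, uniformly over these classes.

We also consider the Gaussian sequence model. There one observes $m$
independent copies of $h+g$, where $g$ has independent standard normal
coordinates, and tests $h=0$ against $h\in\cT\subseteq\ell_2$. Its sample
complexity is denoted by $m_{\mathrm G}^*(\cT)$.

\subsection{Finite embeddings and certified sample size}

Let $V\subseteq\cH$ have an orthonormal basis of Borel functions
$\varphi_1,\ldots,\varphi_d$. Define
$$
\Phi_V(D):=\sum_{i=1}^d\Bigl(\int\varphi_i\,d\xi_D\Bigr)\varphi_i\in V.
$$
If $\mu_P,\mu_Q\leq\kappa\lambda$ and $\mu_Q-\mu_P=h\lambda$, then
\begin{equation}
\label{eq:interface}
\E_Q\Phi_V-\E_P\Phi_V=\Pi_Vh,
\qquad
\operatorname{Cov}_P(\Phi_V),\ \operatorname{Cov}_Q(\Phi_V)\preceq\kappa I.
\end{equation}
The covariance bound follows from Jensen's inequality, since
$\E_P(\int v\,d\xi_X)^2\leq\int v^2d\mu_P$ for $v\in V$.

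\begin{definition}[Certified sample size]
For a nonempty subset $\cT$ of a separable real Hilbert space, the certified
sample size $\fm(\cT)\in(0,\infty]$ is given by \eqref{eq:certified}. The
outer infimum runs over all sequences of finite-dimensional subspaces, and
division by zero gives $+\infty$.
\end{definition}

\begin{example}[Familiar lists]
Suppose $\cT\subseteq\R^d$ and $\|h\|=\varepsilon$ on $\cT$. The choice
$V_1=\R^d$ gives $\fm\leq2\sqrt d/\varepsilon^2$. Listing the lines through
the points of $\cT$ gives $\fm\leq2\log(e|\cT|)/\varepsilon^2$. For
$s$-sparse contrasts, coordinate subspaces give
$\fm\leq Cs\log(ed/s)/\varepsilon^2$. If instead $\cT$ contains contrasts of
arbitrarily small norm, as happens when separated mass may be arbitrarily
rare, then $\fm=\infty$.
\end{example}

\begin{remark}[Choice of coordinates]
When $\cT$ is bounded, $\fm(\cT)$ is unchanged if the $V_k$ must lie in a
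prescribed dense subspace. Indeed, each projection can be approximated in
operator norm, and the signals relevant to \eqref{eq:certified} are bounded
away from zero. The coordinates may therefore be taken Lipschitz. At level
(A), $\Phi_V$ then satisfies the additive interface of \citet{Bagchi2026}
after a constant shift.
\end{remark}

\section{Minimax Theory for Arbitrary Alternatives}
\label{sec:minimax}

\subsection{An aggregated mean-embedding test}

Fix a list $(V_k)$ and samples of size $2m$ from each population. For each
$k$ with $b_k:=\lceil5t_k\rceil\leq m$, form the differences
$W_i=\Phi_{V_k}(Y_i)-\Phi_{V_k}(X_i)$. Let $u_k$ be the mean of the first
$m$ differences. From the others, form $b_k$ disjoint blocks of size
$\lfloor m/b_k\rfloor$. The $k$th test rejects if more than half of the
block means $\overline W$ satisfy
$$
\langle u_k,\overline W\rangle>r_k:=8\|u_k\|\sqrt{\kappa b_k/m}.
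$$
The aggregated test rejects if one of these tests does. This is a
median-of-means version of the split statistic of \citet{Shekhar2022},
combined across subspaces as in \citet{BaraudHuetLaurent2003}.

\begin{proposition}[Level and power]
\label{prop:test}
Under Assumption~\ref{ass:dominated}, the aggregated test has level at most
$1/16$ over $\mathfrak H_0$. There is a universal $C_0$ such that its power
is at least $3/4$ at every pair in $\mathfrak A(\cT)$ whose contrast
satisfies, for some $k$,
$$
m\|\Pi_{V_k}h\|^2\geq C_0\kappa\bigl(\sqrt{t_k\dim V_k}+t_k\bigr).
$$
\end{proposition}

\subsection{Minimax sample complexity}

\begin{theorem}[Certificates determine sample complexity]
\label{thm:main}
Let $\eta\in(0,1)$.
\begin{enumerate}[(i)]
\item Under Assumption~\ref{ass:dominated}, at either level (L) or (A),
$$
c_\eta\,\kappa^{-\eta}\,\fm(\cT)^{1-\eta}\leq m^*(\cT)
\leq C\kappa\,\fm(\cT).
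$$
The aggregated test attains the upper bound. The lower bound holds even
when $\mu_P$ is known to equal $\lambda$.
\item For every nonempty subset $\cT$ of the unit ball of $\ell_2$,
$$
c_\eta\,\fm(\cT)^{1-\eta}\leq m_{\mathrm G}^*(\cT)\leq C\,\fm(\cT).
$$
\end{enumerate}
\end{theorem}

Consequently, $\log m^*/\log\fm\to1$ along every family of problems with
$\kappa$ fixed and $\fm\to\infty$. The reference measure, the cardinality
$n$, and the alternative class may all vary along the family. Part~(ii)
extends to bounded sets by rescaling.

\subsection{Geometric certificates and sharpness}

The theorem turns any successful test into a population-level certificate.
The next result applies, for example, to the Kantorovich norm of a
difference of laws or of mean measures.

\begin{corollary}[Detectable separation survives averaging]
\label{cor:certificate}
Fix $\kappa\geq2$, $\tau>0$, and a seminorm $\|\cdot\|_*$ on signed measures
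of total mass zero. Consider pairs with $\mu_P,\mu_Q\leq\kappa\lambda$.
Suppose some test with $m$ diagrams per group distinguishes $\mu_P=\mu_Q$
from $\|\mu_P-\mu_Q\|_*\geq\tau$ with errors at most $1/4$. For every
$\eta>0$ there is a fixed list $(V_k)$ such that each pair with
$\|\mu_P-\mu_Q\|_*\geq\kappa\tau$ satisfies, for some $k$,
$$
\|\E_P\Phi_{V_k}-\E_Q\Phi_{V_k}\|^2
\geq c_{\eta,\kappa}\,m^{-1-\eta}\bigl(\sqrt{t_k\dim V_k}+t_k\bigr).
$$
\end{corollary}

Some loss in the comparison is unavoidable. It appears at the boundary
between sparse and dense signals, where counting threshold exceedances is
known to help \citep{IngsterSuslina2003,DonohoJin2004}.

\begin{proposition}[The loss is unbounded]
\label{prop:gap}
For all large $N$, the unit ball of $\R^N$ contains a set $\cT_N$ with
$$
m_{\mathrm G}^*(\cT_N)\leq CN\log\log N,
\qquad
\fm(\cT_N)\geq cN\log N.
$$
\end{proposition}

\section{Probabilistic Theory for Spread Priors}
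\label{sec:probability}

\subsection{From missing certificates to undetectable signals}

\begin{definition}[Spread vector]
A random vector $\theta$ in a separable real Hilbert space is spread if,
for every finite-dimensional subspace $V$ and every integer $t\geq1$,
$$
\Pr\bigl\{\|\Pi_V\theta\|^2>\sqrt{t\dim V}+t\bigr\}\leq e^{-t}.
$$
\end{definition}

The name and the following use of duality are borrowed from the theory of
expectation thresholds \citep{FKNP2021}.

\begin{proposition}[Certificate or prior]
\label{prop:duality}
Let $\cT$ be a nonempty subset of the unit ball, and let $R\geq3$. Either
$\fm(\cT)\leq CR\log R$, or there is a random element $h$ of the weak
closure of $\cT$ such that $\sqrt R\,h$ is spread.
\end{proposition}

The second-moment method \citep{IngsterSuslina2003} bounds the power of
every test through the inner product of two independent draws from a prior.
The central result of the paper controls that inner product from the spread
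property alone.

\begin{theorem}[Overlap of a spread vector]
\label{thm:overlap}
Let $\theta$ be spread, with $\|\theta\|^2\leq R$ almost surely and
$R\geq3$. Let $\theta'$ be an independent copy. For every $\eta>0$ and every
integer $p\geq1$,
$$
\E\langle\theta,\theta'\rangle^p\leq(C_\eta R^\eta p)^p.
$$
\end{theorem}

Conditioning on $\theta'$ and using one-dimensional projections gives the
factor $R^{1/2}$. The theorem reduces this to $R^\eta$.

\subsection{Localization and a second-order divergence bound}

Let $g$ be a standard Gaussian vector in $\R^d$ with law $\gamma$,
independent of $\theta\sim\nu$. Define
$$
\cK_\nu(s):=\KL\bigl(\mathcal L(\sqrt s\,\theta+g)\,\|\,\gamma\bigr).
$$
Call $\nu$ \emph{localized} if $X=\theta+g$ satisfies the Poincar\'e
inequality $\Var F(X)\leq4\,\E\|\nabla F(X)\|^2$ for all smooth $F$ whose
gradient has polynomial growth.

\begin{lemma}[Decomposition into localized laws]
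\label{lem:localization}
Let $\theta\sim\nu$ be finitely supported. There is a finite-valued label
$Z$, jointly distributed with $\theta$, such that every conditional law
$\nu_z$ is localized and
$$
I(Z;\theta)\leq2\cK_\nu(2),
\qquad
\cK_\nu(s)\leq\E\,\cK_{\nu_Z}(s)\leq\cK_\nu(s)+I(Z;\theta)
\quad(s\geq0).
$$
\end{lemma}

Here $I(\cdot\,;\cdot)$ is mutual information. Within a localized law, the
divergence is controlled by the first two moments and a smaller power of
the divergence at a larger signal strength.

\begin{proposition}[Second-order bound]
\label{prop:second-order}
Let $\nu$ be localized, with mean $\overline\theta$, covariance $\Sigma$,
and $\|\theta\|^2\leq R$, where $R\geq3$. For every integer $j\geq2$ and
$0<s\leq1/2$,
$$
\cK_\nu(s)\leq\|\overline\theta\|^2
+C_j(\log R)^{2j}\Bigl\{\|\Sigma\|_{\HS}\sqrt{\cK_\nu(2)}+R^{-2}\Bigr\}
+C_js^jR.
$$
\end{proposition}

\subsection{A pendant-pair inequality for tensors}

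The proof of Proposition~\ref{prop:second-order} bounds a cumulant of order
$p$ by separating one of its $p$ tensor factors, or legs, from the others.
A direct use of the Cauchy--Schwarz inequality produces products of several
Hilbert--Schmidt norms. These are too large when $\cK_\nu(2)$ is large. We
first compress the other legs by a map for which only one such norm
remains.

For finite-dimensional Euclidean spaces $E_v$, write
$E_J=\bigotimes_{v\in J}E_v$, and let $\tr_{J}$ denote the partial trace
over $E_J$. The projective norm $\|T\|_\wedge$ is the infimum of
$\sum_i\prod_v\|x_{i,v}\|$ over all representations
$T=\sum_i\bigotimes_vx_{i,v}$.

\begin{definition}[Anchored map]
A linear map $U$ from $E_J$ to a finite-dimensional Euclidean space is
anchored at $v\in J$ if
$$
\tr_{J\setminus B}(U^\top U)\preceq I
\qquad\text{whenever }v\in B\subseteq J.
$$
It is anchored if it is anchored at some leg.
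\end{definition}

Taking $B=J$ shows that anchored maps are contractions.

\begin{proposition}[Anchored compression retains the norm]
\label{prop:pendant}
Let $T$ be a symmetric tensor of order $p\geq2$ on $\R^d$, regarded as a
$d\times d^{p-1}$ matrix. For every $\delta>0$,
$$
\|T\|_{\HS}\leq C_p\log^p\Bigl(e+\frac{\|T\|_\wedge}{\delta}\Bigr)
\Bigl\{\sup_U\|TU^\top\|_{\HS}+\delta\Bigr\},
$$
where the supremum is over anchored maps on $(\R^d)^{\otimes(p-1)}$.
\end{proposition}

\begin{remark}[Provenance of the tools]
Lemma~\ref{lem:localization} is in the spirit of the mixture decompositions
of \citet{Austin2020}. It uses the concave-envelope view of data processing
\citep{Anantharam2013} and the relation between data processing and
Poincar\'e constants \citep{KlartagOrdentlich2025}. Bounding a divergence
by iterating a Poincar\'e inequality is the idea of \citet{Fathi2018}.
Appell tensors also appear in recent work on Poincar\'e constants
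\citep{Balasubramanian2026}. Proposition~\ref{prop:pendant} is a tensor
analogue of the existence of pendant pairs for symmetric submodular
functions \citep{Queyranne1998}. Its proof encodes tensor flattenings by
free variables, following \citet{HaagerupPisier1993}.
\end{remark}

\section{Discussion}
\label{sec:discussion}

For dominated populations, constructing a certificate and proving a minimax
lower bound are dual tasks. If a class of contrasts is detectable, a fixed
list of finite mean embeddings detects it at nearly the same sample size.
Otherwise, duality supplies the hard prior. The tradeoff between retained
dimension and signal must include one further term, which counts the
embeddings that are tried.

The result has several limitations. The optimal list may be exponentially
long, so no claim is made about computation or about a particular landmark
configuration. The alternative must be specified through the contrast, and
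the density bound enters the constants. At the additive level, the hard
populations consist of diagrams whose points coincide. Models that require
independent points may be easier.

The exact size of the loss remains open. Theorem~\ref{thm:main} bounds it
by $\fm^{o(1)}$, while Proposition~\ref{prop:gap} exhibits a nearly
logarithmic loss. We do not know whether a power of $\log\fm$ always
suffices.

\begin{thebibliography}{99}
\small
\bibitem[Abdalla et~al.(2026)]{Abdalla2026}
P.~Abdalla, G.~Paouris, and R.~Vershynin. On the geometry of Gaussian mean
shift detection. arXiv:2611.14264, 2026.

\bibitem[Anantharam et~al.(2013)]{Anantharam2013}
V.~Anantharam, A.~Gohari, S.~Kamath, and C.~Nair. On maximal correlation,
hypercontractivity, and the data processing inequality studied by Erkip and
Cover. arXiv:1304.6133, 2013.

\bibitem[arXiv:2612.47594(2027)]{Blocks2027}
Adaptive minimax detection of heterogeneous Gaussian blocks. Preprint,
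arXiv:2612.47594, 2027.

\bibitem[Austin(2020)]{Austin2020}
T.~Austin. Multi-variate correlation and mixtures of product measures.
\emph{Kybernetika}, 56, 2020.

\bibitem[Bagchi et~al.(2026)]{Bagchi2026}
P.~Bagchi, S.~Majhi, A.~Mitra, and \v Z.~Virk. Statistical inference for
persistence diagrams via landmark embeddings: Minimax theory and finite
approximation. arXiv:2609.07691, 2026.

\bibitem[Balasubramanian and Kasiviswanathan(2026)]{Balasubramanian2026}
K.~Balasubramanian and S.~Kasiviswanathan. A dimension-free bound on the
Poincar\'e constant of isotropic log-concave measures. arXiv:2610.07728,
2026.

\bibitem[Baraud(2002)]{Baraud2002}
Y.~Baraud. Non-asymptotic minimax rates of testing in signal detection.
\emph{Bernoulli}, 8, 2002.

\bibitem[Baraud et~al.(2003)]{BaraudHuetLaurent2003}
Y.~Baraud, S.~Huet, and B.~Laurent. Adaptive tests of linear hypotheses by
model selection. \emph{Annals of Statistics}, 31, 2003.

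\bibitem[Donoho and Jin(2004)]{DonohoJin2004}
D.~Donoho and J.~Jin. Higher criticism for detecting sparse heterogeneous
mixtures. \emph{Annals of Statistics}, 32, 2004.

\bibitem[Fack and Kosaki(1986)]{FackKosaki1986}
T.~Fack and H.~Kosaki. Generalized $s$-numbers of $\tau$-measurable
operators. \emph{Pacific Journal of Mathematics}, 123, 1986.

\bibitem[Fathi(2018)]{Fathi2018}
M.~Fathi. Higher-order Stein kernels for Gaussian approximation.
arXiv:1812.02703, 2018.

\bibitem[Frankston et~al.(2021)]{FKNP2021}
K.~Frankston, J.~Kahn, B.~Narayanan, and J.~Park. Thresholds versus
fractional expectation-thresholds. \emph{Annals of Mathematics}, 194, 2021.

\bibitem[Guo et~al.(2005)]{GuoShamaiVerdu2005}
D.~Guo, S.~Shamai, and S.~Verd\'u. Mutual information and minimum
mean-square error in Gaussian channels. \emph{IEEE Transactions on
Information Theory}, 51, 2005.

\bibitem[Haagerup and Pisier(1993)]{HaagerupPisier1993}
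U.~Haagerup and G.~Pisier. Bounded linear operators between $C^*$-algebras.
\emph{Duke Mathematical Journal}, 71, 1993.

\bibitem[Han et~al.(2026)]{HanKimKim2026}
Y.~Han, I.~Kim, and J.~Kim. A two-sample test on weighted persistence
intensity functions in topological data analysis. arXiv:2607.20893, 2026.

\bibitem[Ingster and Suslina(2003)]{IngsterSuslina2003}
Yu.~I. Ingster and I.~A. Suslina. \emph{Nonparametric Goodness-of-Fit
Testing Under Gaussian Models}. Springer, 2003.

\bibitem[Jia and Polyanskiy(2025)]{JiaPolyanskiy2025}
Z.~Jia and Y.~Polyanskiy. Testing and estimation in orthosymmetric Gaussian
sequence model. arXiv:2507.16734, 2025.

\bibitem[Klartag and Ordentlich(2025)]{KlartagOrdentlich2025}
B.~Klartag and O.~Ordentlich. The strong data processing inequality under
the heat flow. \emph{IEEE Transactions on Information Theory}, 71, 2025.

\bibitem[Ledoux and Talagrand(1991)]{LedouxTalagrand1991}
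M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer,
1991.

\bibitem[Neykov(2023)]{Neykov2023}
M.~Neykov. Signal detection with quadratically convex orthosymmetric
constraints. Preprint, 2023.

\bibitem[Queyranne(1998)]{Queyranne1998}
M.~Queyranne. Minimizing symmetric submodular functions.
\emph{Mathematical Programming}, 82, 1998.

\bibitem[Schrab et~al.(2023)]{Schrab2023}
A.~Schrab, I.~Kim, M.~Albert, B.~Laurent, B.~Guedj, and A.~Gretton. MMD
aggregated two-sample test. \emph{Journal of Machine Learning Research},
24, 2023.

\bibitem[Shekhar et~al.(2022)]{Shekhar2022}
S.~Shekhar, I.~Kim, and A.~Ramdas. A permutation-free kernel two-sample
test. \emph{Advances in Neural Information Processing Systems}, 35, 2022.

\bibitem[Talagrand(1987)]{Talagrand1987}
M.~Talagrand. Regularity of Gaussian processes. \emph{Acta Mathematica},
159, 1987.

\bibitem[Voiculescu et~al.(1992)]{VDN1992}
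D.~Voiculescu, K.~Dykema, and A.~Nica. \emph{Free Random Variables}.
American Mathematical Society, 1992.

\bibitem[Yang and Barron(1999)]{YangBarron1999}
Y.~Yang and A.~Barron. Information-theoretic determination of minimax rates
of convergence. \emph{Annals of Statistics}, 27, 1999.
\end{thebibliography}

\appendix
\section*{Appendix: Technical Details}

\section{Technical Proofs for Section~\ref{sec:minimax}}

This appendix uses Proposition~\ref{prop:duality} and
Theorem~\ref{thm:overlap}. Both are proved independently in
Appendix~\ref{app:probability}.

\subsection{Proof of Proposition~\ref{prop:test}}

Fix $k$ and drop it from the notation. Put $\delta=\Pi_Vh$,
$\Delta=\|\delta\|$, and $d=\dim V$. By \eqref{eq:interface}, each $W_i$ has
mean $\delta$ and covariance at most $2\kappa I$. Blocks have size at least
$m/(2b)$. Conditionally on $u$, Chebyshev's inequality therefore gives
$$
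\Pr\{|\langle u,\overline W-\delta\rangle|>r\}\leq1/16
$$
for each block. The probability that at least half of the blocks deviate in
this way is at most $2^b16^{-b/2}=2^{-b}\leq(ek)^{-3}$. Under the null
$\delta=0$, so the level is at most $\sum_k(ek)^{-3}<1/16$.

Suppose now that the signal condition holds at $k$. Since
$\Delta^2\leq\kappa$, we have $m\geq C_0t\geq6t\geq b$, so the $k$th test is
used. Chebyshev's inequality gives $\langle u,\delta\rangle\geq\Delta^2/2$
except with probability $8\kappa/(m\Delta^2)\leq8/C_0$. Markov's inequality
gives $\|u\|^2\leq16(\Delta^2+2\kappa d/m)$ except with probability $1/16$.
On the latter event,
$$
r^2\leq6144\Bigl(\Delta^2+\frac{2\kappa d}{m}\Bigr)\frac{\kappa t}{m}
\leq6144\,\Delta^4\Bigl(\frac1{C_0}+\frac2{C_0^2}\Bigr)<\frac{\Delta^4}{16}
$$
for large $C_0$. On both events $\langle u,\delta\rangle>2r$, and the test
rejects unless at least half of the blocks deviate. The Type II error is at
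most $8/C_0+1/16+1/32<1/4$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Upper bounds.}
Choose a list that attains \eqref{eq:certified} within a factor of two and
apply Proposition~\ref{prop:test}. Rounding is harmless because
$\kappa\fm(\cT)\geq1$. In the Gaussian model, the same proof applies with
$\kappa=1$ and $W_i$ equal to the projection of the $i$th observation.

\paragraph{A prior with small overlap.}
Take $\kappa=1$ in part~(ii). The set $\cT/\sqrt\kappa$ lies in the unit
ball and has certified sample size $M:=\kappa\fm(\cT)$. We must show that
the sample complexity is at least $c_\eta M^{1-\eta}/\kappa$. This is
trivial when $M$ is below a universal constant. Otherwise choose $R\geq3$ of
order $M/\log M$ so that the first case of Proposition~\ref{prop:duality}
fails. If $M=\infty$, take $R$ arbitrarily large.

We obtain a random $h$ in the weak closure $\overline\cT$ such that
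$\sqrt{R/\kappa}\,h$ is spread. Apply Theorem~\ref{thm:overlap} with
exponent $\eta/2$, and use $p!\geq(p/e)^p$. If
$m\leq R^{1-\eta/2}/(3eC_{\eta/2}\kappa)$, then
\begin{equation}
\label{eq:second-moment}
\E\,e^{m\langle h,h'\rangle}\leq1+\sum_{p\geq1}3^{-p}=\frac32.
\end{equation}
Since $R^{1-\eta/2}\geq c_\eta M^{1-\eta}$, it remains to rule out a test
with errors at most $1/4$ for such $m$.

\paragraph{Reduction to a mixture.}
At level (A), associate with $x\in\mathcal S$ the diagram consisting of $n$
copies of $x$, or the empty diagram if $x=\varnothing$. Its measure $\xi$ is
$\delta_x$. At either level, we may therefore generate $P$ from $\lambda$
and $Q$ from $(1+h)\lambda$. The first sample is then only a source of
randomization. A successful test yields a $[0,1]$-valued $\varphi$ with
$\E_0\varphi\leq1/4$ and $\E_0(\varphi L_h)\geq3/4$ for all $h\in\cT$, where
$\E_0$ is expectation under $\lambda^{\otimes m}$ and
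$L_h=(1+h)^{\otimes m}$. In the Gaussian model, use the Gaussian null and
likelihood ratio instead.

In both models the $L_h$ are bounded in $L^2$. The map
$h\mapsto\E_0(\varphi L_h)$ is weakly continuous when $\varphi$ is a product
function or a Gaussian exponential, respectively. These functions span
dense subspaces, so the map is weakly continuous on $\overline\cT$ for every
$\varphi\in L^2$. The power bound thus extends to $\overline\cT$. The
conditions in Assumption~\ref{ass:dominated} are weakly closed, and
$\E_0(L_hL_{h'})$ equals $(1+\langle h,h'\rangle)^m$ or
$e^{m\langle h,h'\rangle}$. By \eqref{eq:second-moment}, the mixture
$\overline L=\E_hL_h$ satisfies $\E_0(\overline L-1)^2\leq1/2$. Hence
$$
\frac12\leq\E_0\{\varphi(\overline L-1)\}
\leq\frac12\E_0|\overline L-1|\leq\frac1{2\sqrt2},
$$
a contradiction. \qed

\subsection{Proof of Corollary~\ref{cor:certificate}}

Let $\cT=\{h:\int h\,d\lambda=0,\ |h|\leq1,\ \|h\lambda\|_*\geq\tau\}$. If a
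dominated pair has separation at least $\kappa\tau$ and contrast $h$, then
$h/\kappa\in\cT$. We may therefore assume that $\cT$ is nonempty. The
hypothesis gives $m^*(\cT)\leq m$, so Theorem~\ref{thm:main} gives
$\fm(\cT)\leq C_{\eta,\kappa}m^{1+\eta}$. Choose a list attaining
\eqref{eq:certified} within a factor of two and use \eqref{eq:interface}.
\qed

\subsection{Proof of Proposition~\ref{prop:gap}}

Put $r=\sqrt N/\log N$. Let $\cT_N$ consist of the vectors
$\varepsilon/\sqrt N$, where $\varepsilon\in\{-1,0,1\}^N$ has at least $r$
nonzero entries.

Take $m=\lceil6N\log\log N\rceil$ and $s=m/N$. The normalized sample sum has
independent coordinates $\mathcal N(\sqrt s\,\varepsilon_i,1)$. Count those
exceeding $\sqrt s$ in absolute value. A null coordinate is counted with
probability $q\leq2(\log N)^{-3}$, and a nonzero coordinate with probability
at least $1/2$. The count is stochastically smallest when there are
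$\lceil r\rceil$ nonzero entries. Its mean then exceeds the null mean by at
least $r/4$, and both variances are at most $Nq+r+1=o(r^2)$. Chebyshev's
inequality proves the first bound.

For the second, choose $z$ with $\Pr(|g_1|>z)=2r/N$ and set
$\varepsilon_i=\operatorname{sign}(g_i)\mathbf 1\{|g_i|>z\}$. Then
$\varepsilon/\sqrt N\in\cT_N$ with probability tending to one. Moreover,
$\theta:=\E(g\mid\varepsilon)=a\varepsilon$ with $a^2\asymp\log N$. The
variables $\omega_i=1-\Var(g_i\mid\varepsilon_i)$ are independent. They lie
in $[0,1]$, because conditioning a standard normal on an interval does not
increase its variance. Their mean is $2ra^2/N\leq C/\sqrt N$. For a
projection $\Pi$ of rank $d\leq N$,
$$
\|\Pi\theta\|^2=\E\bigl(\|\Pi g\|^2-d\bigm|\varepsilon\bigr)
+\sum_i\Pi_{ii}\,\omega_i.
$$
By Jensen's inequality, the first term obeys the Chernoff bound for
$\chi_d^2-d$. The second has mean at most $C\sqrt d$, and Hoeffding's
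inequality applies with $\sum_i\Pi_{ii}^2\leq d$. Thus
$\Pr\{\|\Pi\theta\|^2>C(\sqrt{td}+t)\}\leq2e^{-t}$ for $t\geq1$.

Given any list, take $t=3t_k$ and sum over $k$. The total probability is
below $1/8$. Some $h=\theta/(a\sqrt N)\in\cT_N$ therefore makes every ratio
in \eqref{eq:certified} at least $ca^2N$. \qed

\section{Technical Proofs for Section~\ref{sec:probability}}
\label{app:probability}

\subsection{Proof of Proposition~\ref{prop:duality}}

The weak closure $\overline\cT$ is compact and metrizable. The sets
$$
O(V,t)=\bigl\{h\in\overline\cT:R\|\Pi_Vh\|^2>\sqrt{t\dim V}+t\bigr\}
$$
are open in it. Each constraint $\pi\{O(V,t)\}\leq e^{-t}$ therefore defines
a closed subset of the compact space of probability measures on
$\overline\cT$. Suppose no measure satisfies all the constraints. Then
finitely many, given by nonempty sets $O_i=O(V^{(i)},l_i)$, are already
incompatible. These sets have finitely many membership patterns. The
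minimax theorem for finite games gives a probability vector $(a_i)$ such
that
$$
\sum_ia_ie^{l_i}\mathbf 1\{h\in O_i\}>1
\qquad\text{for every }h\in\overline\cT.
$$
Since $O_i$ is nonempty, $l_i\leq R$. Each $h$ thus has a level $t\leq R$
for which the indices with $l_i=t$ and $h\in O_i$ have total weight at least
$e^{-t}/R$.

Fix $t$. Put $\beta_i=\sqrt{l_i\dim V^{(i)}}+l_i$ and
$$
f_h(i)=\mathbf 1\{l_i=t\}
\min\Bigl\{1,\bigl(2R\|\Pi_{V^{(i)}}h\|^2/\beta_i-1\bigr)_+\Bigr\}.
$$
This is a $2R$-Lipschitz function of the Hilbert--Schmidt inner product of
$h\otimes h$ and $\Pi_{V^{(i)}}/\beta_i$, both of norm at most one. Draw
$i_1,\ldots,i_N$ independently from $(a_i)$. Symmetrization and the
contraction principle \citep[Chapters 4 and 6]{LedouxTalagrand1991} give
$$
\E\sup_h\Bigl\{\sum_ia_if_h(i)-\frac1N\sum_{j=1}^Nf_h(i_j)\Bigr\}
\leq\frac{4R}{\sqrt N}.
$$
For $N=\lceil25R^4e^{2t}\rceil$, the right side is below $e^{-t}/R$. Hence
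there is a sample in which every $h$ of level $t$ has $f_h(i_j)>0$ for some
$j$. The corresponding subspace satisfies
$2R\|\Pi_Vh\|^2>\sqrt{t\dim V}+t$.

List these samples in increasing order of $t$. A subspace from the sample
at level $t$ has position $k\leq CR^4e^{2t}$, so $t_k\leq Ct\log R$. This
list shows that $\fm(\cT)\leq CR\log R$. \qed

\subsection{Proof of Lemma~\ref{lem:localization}}

For any label, with the Gaussian noise independent of $(\theta,Z)$,
\begin{equation}
\label{eq:compensation}
\E\,\cK_{\nu_Z}(s)-\cK_\nu(s)=I(Z;\sqrt s\,\theta+g)\in[0,I(Z;\theta)].
\end{equation}
This proves the last assertion. The function
$\Psi(\rho)=\cK_\rho(1)-\frac34\KL(\rho\|\nu)$ is continuous on the simplex
of laws $\rho\ll\nu$. The convex hull of its graph is compact. We may
therefore choose a finite mixture $\nu=\E\,\nu_Z$ that maximizes
$\E\,\Psi(\nu_Z)$.

Fix a component $\rho$, let $\theta\sim\rho$ and $X=\theta+g$, and let
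$f(\theta)$ have mean zero. Splitting $\rho$ equally into $(1+\delta f)\rho$
and $(1-\delta f)\rho$ changes its contribution by a positive multiple of
$$
\frac{\delta^2}{2}\Bigl[\Var\E\{f(\theta)\mid X\}
-\frac34\Var f(\theta)\Bigr]+O(\delta^4).
$$
Optimality makes the bracket nonpositive. The two conditional expectation
operators are adjoint on mean-zero functions, so
$\Var\E\{F(X)\mid\theta\}\leq\frac34\Var F(X)$ for every square-integrable
$F$. The Gaussian Poincar\'e inequality, applied conditionally on $\theta$,
now gives
$$
\Var F(X)\leq\E\|\nabla F(X)\|^2+\tfrac34\Var F(X).
$$
Thus $\rho$ is localized.

Return to $\theta\sim\nu$, and let $X'=\theta+g'$ use independent noise.
Comparison with the trivial mixture and \eqref{eq:compensation} give
$I(Z;X)\geq\frac34I(Z;\theta)$. By data processing and the chain rule,
$$
I(Z;\theta)\geq I(Z;X,X')\geq2I(Z;X)-I(X;X')
\geq\tfrac32I(Z;\theta)-I(X;X').
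$$
Finally,
$I(X;X')\leq\KL\{\mathcal L(X,X')\|\gamma\otimes\gamma\}=\cK_\nu(2)$,
because $(X+X')/\sqrt2$ is sufficient. \qed

\subsection{Anchored maps and proof of Proposition~\ref{prop:pendant}}

For $U:E_J\to E'$ and $B\subseteq J$, let
$U_B:E_B\to E_{J\setminus B}\otimes E'$ be the flattening with the same
entries. Then $U_B^\top U_B=\tr_{J\setminus B}(U^\top U)$. Thus $U$ is
anchored at $v$ exactly when $U_B$ is a contraction for every $B\ni v$.

\begin{lemma}[Composition]
\label{lem:composition}
Let $U:E_S\to E_o$ be anchored at $w\in S$. Let $U'$, defined on
$E_J\otimes E_o$, be anchored at $v\in J$, where $J\cap S=\emptyset$. Then
$W=U'(I\otimes U)$ is anchored at $v$.
\end{lemma}

\begin{proof}
Let $v\in B\subseteq J\cup S$, and write $B_1=B\cap J$ and $B_2=B\cap S$. If
$w\in B_2$, then $W_B$ is obtained by applying $U_{B_2}$ and then
$U'_{B_1\cup\{o\}}$, with the identity on the unused legs. If $w\notin B_2$,
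it is obtained by applying $U'_{B_1}$ and then
$(U_{S\setminus B_2})^\top:E_{B_2}\otimes E_o\to E_{S\setminus B_2}$. In
each case both maps are contractions.
\end{proof}

Let $T\in E_1\otimes\cdots\otimes E_p$ be nonzero, with $p\geq2$. A
\emph{cut} is a set $J\subseteq\{1,\ldots,p\}$ containing $1$ but not $2$.
Write $T_J:E_{J^c}\to E_J$ for the corresponding flattening, and define
$$
x_J=\sup_U\|UT_J\|_{\HS},
\qquad
y_J=\sup_{U'}\|U'T_J^\top\|_{\HS},
\qquad
\beta=\max_Jx_Jy_J.
$$
Here $U$ acts on $E_J$ and is anchored at $1$, while $U'$ acts on $E_{J^c}$
and is anchored at $2$. Small multiples of the identity are anchored, so
$x_J,y_J>0$.

\begin{lemma}[Two distinguished legs]
\label{lem:two-legs}
With this notation,
$\|T\|_{\HS}^2\leq C_p\,\beta\log\bigl(2^{p+2}\|T\|_\wedge/\|T\|_{\HS}\bigr)$.
\end{lemma}

\begin{proof}
\emph{Step 1: a majorant for each cut.}
Fix $\tau>0$ and a cut $J$. Put $\alpha=(y_J/x_J)^{1/2}$,
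$S=\alpha(T_JT_J^\top)^{1/2}$, and $S'=\alpha^{-1}(T_J^\top T_J)^{1/2}$. The
singular value decomposition shows that
\begin{equation}
\label{eq:block}
\begin{pmatrix}S&T_J\\T_J^\top&S'\end{pmatrix}\succeq0.
\end{equation}
Minimize $\sum_B\tr H_B$ over matrices $H_B\succeq0$ on $E_B$, for
$1\in B\subseteq J$, subject to
\begin{equation}
\label{eq:majorant}
S\preceq\tau I+\sum_BH_B\otimes I.
\end{equation}
The dual semidefinite program maximizes $\tr\{(S-\tau I)\rho\}$ over
$\rho\succeq0$ with $\tr_{J\setminus B}\rho\preceq I$ for these $B$. Both
programs are strictly feasible, so their values agree and are attained. For
feasible $\rho$, the map $U=\rho^{1/2}$ is anchored at $1$, and
$$
\tr\{(S-\tau I)\rho\}\leq\|US\|_{\HS}\|U\|_{\HS}-\tau\|U\|_{\HS}^2
\leq\frac{\alpha^2x_J^2}{4\tau}\leq\frac{\beta}{4\tau}.
$$
Hence \eqref{eq:majorant} holds with $\sum_B\tr H_B\leq\beta/(4\tau)$. The
same conclusion holds for $S'$, with sets $2\in B\subseteq J^c$.

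\emph{Step 2: one operator for all cuts.}
For each $v\geq3$, take the full Fock space over the complexification of
$E_v$, and let $\mathcal F$ be the tensor product of these spaces. Let
$\ell_{i_v}$ be left creation by the $i_v$th basis vector in factor $v$.
Within a factor these operators are isometries with orthogonal ranges.
Operators in different factors commute. Put
$s_{i_v}=\ell_{i_v}+\ell_{i_v}^*$.

The vacuum state is a faithful normal trace on the von Neumann algebra
$\mathcal A$ generated by the $s_{i_v}$ \citep[Section~2.6]{VDN1992}. For a
fixed set of legs, the products $\prod_vs_{i_v}$ are orthonormal with
respect to this trace, as one sees by applying them to the vacuum. Let $\Tr$
be the matrix trace tensored with the vacuum state. Rectangular matrices
over $\mathcal A$ are regarded as corners of square ones. Define
$$
\mathbb X_{i_1i_2}=\sum_{i_3,\ldots,i_p}T_{i_1\ldots i_p}\,
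s_{i_3}\cdots s_{i_p}.
$$

For $\psi\in E_1\otimes\mathcal F$ and a cut $B$, let
$\psi_B\in E_B\otimes\mathcal F$ have components
$\bigl(\prod_{v\in B\setminus\{1\}}\ell_{i_v}^*\bigr)\psi_{i_1}$. Define
$\chi_{B^c}$ in the same way for $\chi\in E_2\otimes\mathcal F$. Expanding
each $s_{i_v}$ gives
\begin{equation}
\label{eq:expansion}
\langle\psi,\mathbb X\chi\rangle
=\sum_{\text{cuts }J}\langle\psi_J,(T_J\otimes I)\chi_{J^c}\rangle.
\end{equation}
Because $\sum_{i_v}\ell_{i_v}\ell_{i_v}^*\preceq I$, for $1\in B\subseteq J$
and $H\succeq0$ on $E_B$ we have
\begin{equation}
\label{eq:drop}
\|\psi_J\|\leq\|\psi\|,
\qquad
\langle\psi_J,(H\otimes I)\psi_J\rangle
\leq\langle\psi_B,(H\otimes I)\psi_B\rangle.
\end{equation}

\emph{Step 3: moving the majorants into the algebra.}
We claim that there is a positive matrix $\widehat H$ over $\mathcal A$ such
that, for all $\psi$,
\begin{equation}
\label{eq:lift}
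\langle\psi_B,(H\otimes I)\psi_B\rangle
\leq\langle\psi,\widehat H\psi\rangle,
\qquad
\Tr\widehat H\leq4^p\tr H.
\end{equation}
It suffices to treat $H=ww^\top$. The left side is then the squared norm of
$\sum_iw_i\bigl(\prod_{v\in B\setminus\{1\}}\ell_{i_v}^*\bigr)\psi_{i_1}$.
Substituting $\ell^*=s-\ell$ writes this vector as
$$
\sum_{D\subseteq B\setminus\{1\}}(-1)^{|D|}\sum_{i_D}
\Bigl(\prod_{v\in D}\ell_{i_v}\Bigr)W_{D,i_D}\psi,
\qquad
W_{D,i_D}\psi:=\sum_{i_{B\setminus D}}w_i
\Bigl(\prod_{v\in B\setminus(D\cup\{1\})}s_{i_v}\Bigr)\psi_{i_1}.
$$
For fixed $D$, the products of creation operators are isometries with
orthogonal ranges. The squared norm is therefore at most
$\langle\psi,\widehat H\psi\rangle$, where
$\widehat H=2^{|B|-1}\sum_{D,i_D}W_{D,i_D}^*W_{D,i_D}$. Each $W_{D,i_D}$ is
a row over $\mathcal A$. Orthonormality gives
$\Tr\widehat H=4^{|B|-1}\|w\|^2$, proving \eqref{eq:lift}.

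Combine \eqref{eq:block}--\eqref{eq:lift} and their counterparts for
$\chi$. We obtain positive matrices $A,A'$ over $\mathcal A$, with traces at
most $C_p\beta/\tau$, such that
\begin{equation}
\label{eq:form-bound}
2|\langle\psi,\mathbb X\chi\rangle|
\leq\langle\psi,(2^p\tau+A)\psi\rangle
+\langle\chi,(2^p\tau+A')\chi\rangle.
\end{equation}

\emph{Step 4: counting singular values.}
Write $N_Y(\tau)=\Tr\mathbf 1_{(\tau,\infty)}(|Y|)$. We use the standard
facts $N_Y=N_{Y^*}$, $N_{Y+Y'}(\tau)\leq N_Y(\tau)+N_{Y'}(0)$, and
$N_{YP}(0)\leq\Tr P$ for a projection $P$ \citep{FackKosaki1986}. Let $P$
and $P'$ be the spectral projections of $A$ and $A'$ on $[0,\tau]$. Their
complements have trace at most $C_p\beta/\tau^2$, and
\eqref{eq:form-bound} gives $\|P\mathbb XP'\|\leq(2^p+1)\tau$. Since
$\mathbb X=P\mathbb XP'+(I-P)\mathbb X+P\mathbb X(I-P')$ and $\tau$ was
arbitrary,
$$
N_{\mathbb X}(\tau)\leq C_p\beta/\tau^2\qquad(\tau>0).
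$$

Orthonormality gives
$\int_0^\infty2\tau N_{\mathbb X}(\tau)\,d\tau=\|T\|_{\HS}^2$. For an
elementary unit tensor, $\mathbb X$ is a rank-one matrix of norm one
tensored with an element of $L^2$ norm one, so $\Tr|\mathbb X|\leq1$. In
general, the triangle inequality gives
$\int_0^\infty N_{\mathbb X}=\Tr|\mathbb X|\leq\|T\|_\wedge$. The range
$\tau\leq\tau_0:=\|T\|_{\HS}^2/(4\|T\|_\wedge)$ thus contributes at most
half of $\|T\|_{\HS}^2$. Also $\|\mathbb X\|\leq2^p\|T\|_{\HS}$ by
\eqref{eq:expansion} and \eqref{eq:drop}. Therefore
$$
\tfrac12\|T\|_{\HS}^2
\leq C_p\beta\int_{\tau_0}^{2^p\|T\|_{\HS}}\frac{d\tau}{\tau},
$$
which is the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pendant}]
For $1\leq b\leq p-1$, let $z_b$ be the maximum of $\delta$ and
$\sup_U\|(I\otimes U)T\|_{\HS}$, where $U$ is anchored and acts on at least
$b$ and at most $p-1$ legs. By symmetry, the choice of legs is immaterial.
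The identity on one leg is anchored, so $z_1\geq\|T\|_{\HS}$. Put
$\Lambda=\log(e+\|T\|_\wedge/\delta)$. It suffices to prove
$z_b\leq C_p\Lambda z_{b+1}$ for $b\leq p-2$.

Let $U$ act on exactly $b$ legs, and suppose that $T'=(I\otimes U)T$ has
norm at least $\delta$. This tensor has one output leg and at least two
original legs. Since $U$ is a contraction, $\|T'\|_\wedge\leq\|T\|_\wedge$.
Apply Lemma~\ref{lem:two-legs} to $T'$ with two original legs distinguished.

In each cut, one side contains the output leg. By
Lemma~\ref{lem:composition}, a map anchored at the distinguished leg of that
side composes with $U$ to an anchored map. The composition acts on between
$b+1$ and $p-1$ legs of $T$. Thus one of $x_J,y_J$ is at most $z_{b+1}$, and
the other is at most $\|T'\|_{\HS}$. The lemma gives
$\|T'\|_{\HS}^2\leq C_p\Lambda z_{b+1}\|T'\|_{\HS}$, as required.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:second-order}}

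Centering $\theta$ lowers $\cK_\nu(s)$ by $s\|\overline\theta\|^2/2$ and
preserves the Poincar\'e inequality. We may thus assume that $\E\theta=0$
and $\|\theta\|^2\leq4R$. Put
$\phi(s)=\E\|\E(\theta\mid\sqrt s\,\theta+g)\|^2$. This function is
nondecreasing, and the identity of \citet{GuoShamaiVerdu2005} states that
$\cK_\nu(s)=\frac12\int_0^s\phi$. In particular,
\begin{equation}
\label{eq:immse}
\cK_\nu(s)\leq\phi(s)\quad(s\leq1),
\qquad
\phi(1)\leq2\cK_\nu(2).
\end{equation}
Write $X=\theta+g$, and let $\Gamma_p$ be the cumulant tensor of $\theta$ of
order $p$.

\paragraph{Step 1: preliminary bounds on cumulants.}
Define the symmetric Appell tensors $A_i$ by the expansion at $u=0$
$$
\frac{e^{\langle u,x\rangle}}{\E e^{\langle u,X\rangle}}
=\sum_{i\geq0}\frac{\langle u^{\otimes i},A_i(x)\rangle}{i!}.
$$
Then $\E A_i(X)=0$ for $i\geq1$, and $\nabla\langle B,A_i\rangle=iBA_{i-1}$
for symmetric $B$. Iterating the Poincar\'e inequality coordinatewise gives
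\begin{equation}
\label{eq:iterated}
\E\|r(X)\|^2\leq4^j\,\E\|\nabla^jr(X)\|_{\HS}^2
\qquad\text{if }\E\nabla^ir(X)=0\text{ for }0\leq i<j.
\end{equation}
Consequently,
\begin{equation}
\label{eq:appell}
\E\langle B,A_i(X)\rangle^2\leq4^i(i!)^2\|B\|_{\HS}^2.
\end{equation}
Since $\E(\theta e^{\langle u,X\rangle})/\E e^{\langle u,X\rangle}
=\nabla\log\E e^{\langle u,\theta\rangle}$, we have
\begin{equation}
\label{eq:cumulant}
\Gamma_{i+1}=\E\{\theta\otimes A_i(X)\}.
\end{equation}
Pair this identity with $\Gamma_{i+1}$, replace $\theta$ by
$\E(\theta\mid X)$, and apply the Cauchy--Schwarz inequality. By
\eqref{eq:immse} and \eqref{eq:appell},
\begin{equation}
\label{eq:apriori}
\|\Gamma_p\|_{\HS}\leq C_p\sqrt{\cK_\nu(2)}\qquad(p\geq2).
\end{equation}

Let $\Theta_a=\E\{A_a(X)\mid\theta\}$ and
$G_{a,b}=\E(\Theta_a\Theta_b^\top)$. By \eqref{eq:appell},
$\|G_{a,b}\|_{\mathrm{op}}\leq C_{a+b}$. The generating function of the
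$G_{a,b}$ is $\exp\{K(u+v)-K(u)-K(v)\}$, where $K$ is the cumulant
generating function of $\theta$. Hence
\begin{equation}
\label{eq:diagram}
G_{a,b}=\sum_{\mathcal P}\bigotimes_{B\in\mathcal P}\Gamma_{|B|},
\end{equation}
where $\mathcal P$ runs over partitions of the $a$ row legs and $b$ column
legs in which every block contains legs of both kinds. Each term is a tensor
product of flattenings of cumulants. The one-block term is $\Gamma_{a+b}$,
and all other terms involve lower orders. Induction on $a+b$ shows that
every flattening of $\Gamma_p$ with at least one leg on each side has
operator norm at most $C_p$.

\paragraph{Step 2: reduction to the covariance.}
Let $U$ be anchored on $(\R^d)^{\otimes(p-1)}$. Consider one term of
\eqref{eq:diagram} for $G_{p-1,p-1}$. Let $M$ be the flattened cumulant
whose set $B$ of row legs contains the anchor. Then
$$
\|U(M\otimes I)\|_{\HS}^2
=\tr\bigl\{M^\top\tr_{B^c}(U^\top U)M\bigr\}\leq\|M\|_{\HS}^2.
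$$
The remaining factors have bounded operator norm, and $U^\top$ is a
contraction. Summing over the terms and using \eqref{eq:apriori} gives
$$
\|UG_{p-1,p-1}U^\top\|_{\HS}\leq C_p\sqrt{\cK_\nu(2)}.
$$

The matrix on the left is the covariance $\Sigma'$ of $U\Theta_{p-1}$. By
\eqref{eq:cumulant}, the cross-covariance of $\theta$ and $U\Theta_{p-1}$ is
$\Gamma_pU^\top$. A cross-covariance has the form
$\Sigma^{1/2}O\,\Sigma'^{1/2}$ with $O$ a contraction. H\"older's inequality
for Schatten norms yields
$$
\|\Gamma_pU^\top\|_{\HS}^2\leq\|\Sigma\|_{\HS}\|\Sigma'\|_{\HS}
\leq C_p\|\Sigma\|_{\HS}\sqrt{\cK_\nu(2)}.
$$
The moment--cumulant formula gives $\|\Gamma_p\|_\wedge\leq C_pR^{p/2}$.
Proposition~\ref{prop:pendant} with $\delta=1/R$ therefore gives
\begin{equation}
\label{eq:cumulant-final}
\|\Gamma_p\|_{\HS}^2\leq C_p(\log R)^{2p}
\Bigl\{\|\Sigma\|_{\HS}\sqrt{\cK_\nu(2)}+R^{-2}\Bigr\}.
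\end{equation}

\paragraph{Step 3: expansion of the posterior mean.}
The observation at strength $s$ can be written as
$Y=\sqrt s\,X+\sqrt{1-s}\,g'$. Put $\widehat\theta(y)=\E(\theta\mid Y=y)$
and $f(x)=\E\,\widehat\theta(\sqrt s\,x+\sqrt{1-s}\,g')$. Then $f$ is smooth
with bounded derivatives, and $\phi(s)=\E\langle\theta,f(X)\rangle$.
Gaussian integration by parts and Bessel's inequality for Hermite
polynomials give
\begin{equation}
\label{eq:smoothing}
\E\|\nabla^if(X)\|_{\HS}^2\leq i!\Bigl(\frac{s}{1-s}\Bigr)^i\phi(s).
\end{equation}
Write
$$
f=\sum_{i<j}\frac1{i!}\{\E\nabla^if(X)\}A_i+r.
$$
The remainder satisfies the hypothesis of \eqref{eq:iterated}, and
$\nabla^jr=\nabla^jf$. Take the inner product with $\theta$ and average. The
term $i=0$ vanishes. By \eqref{eq:iterated}, \eqref{eq:cumulant}, and
\eqref{eq:smoothing},
$$
\phi(s)\leq\Bigl\{\sum_{p=2}^j\|\Gamma_p\|_{\HS}
+C_j\sqrt{s^jR}\Bigr\}\sqrt{\phi(s)}.
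$$
Together with \eqref{eq:immse} and \eqref{eq:cumulant-final}, this proves
the proposition. \qed

\subsection{Proof of Theorem~\ref{thm:overlap}}

We use the Gibbs variational formula
$\log\E_\pi e^F=\sup_\nu\{\E_\nu F-\KL(\nu\|\pi)\}$.

\paragraph{Step 1: an entropy form of the spread property.}
Fix $V$ and an integer $t\geq1$, and put
$W=t\|\Pi_V\theta\|^2/(\sqrt{t\dim V}+t)$. The spread property gives
$\Pr(W>u)\leq e^{-u}$ for all integers $u\geq t$. Hence
$\E e^{W/2}\leq3e^{t/2}$. By Jensen's inequality, this bound persists when
$\theta$ is replaced by a conditional expectation. Along increasing finite
$\sigma$-fields that generate $\sigma(\theta)$, these conditional
expectations converge boundedly to $\theta$. It therefore suffices to treat
a finitely supported law $\pi$ on some $\R^d$ that satisfies the exponential
bound.

For $\nu\ll\pi$, put $t_\nu=1+\KL(\nu\|\pi)$. Taking $t=\lceil t_\nu\rceil$
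in the variational formula gives $\E_\nu W\leq4t$. Fix
$\epsilon\in(0,1]$, multiply $\theta$ by $\sqrt{\epsilon/8}$, and keep the
same notation. Then $\|\theta\|^2\leq R$ and
\begin{equation}
\label{eq:entropy-spread}
\E_\nu\|\Pi_V\theta\|^2\leq\epsilon\bigl(\sqrt{t_\nu\dim V}+t_\nu\bigr)
\qquad\text{for all }V\text{ and all }\nu\ll\pi.
\end{equation}
Both properties persist if $\theta$ is scaled down further.

\paragraph{Step 2: moments of a localized law.}
Let $\rho\ll\pi$ be localized, with mean $\overline\theta$ and covariance
$\Sigma$, and write $t=t_\rho$. Applying \eqref{eq:entropy-spread} to the
line through the mean gives $\|\overline\theta\|^2\leq2\epsilon t$.

Let $\sigma_1\geq\sigma_2\geq\cdots$ be the eigenvalues of $\Sigma$. The
Poincar\'e inequality for linear functions gives $\sigma_1\leq3$. Applying
\eqref{eq:entropy-spread} to the leading eigenspaces gives
$\sum_{i\leq r}\sigma_i\leq\epsilon(\sqrt{tr}+t)$. The indices $r\leq t$
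thus contribute at most $6\epsilon t$ to $\|\Sigma\|_{\HS}^2$. For $r>t$ we
have $\sigma_r\leq2\epsilon\sqrt{t/r}$, so the indices $t<r\leq R^2$
contribute at most $C\epsilon^2t\log R$. The remaining indices contribute at
most $(2\epsilon\sqrt t/R)\tr\Sigma\leq2\epsilon t$. Therefore
\begin{equation}
\label{eq:two-moments}
\|\overline\theta\|^2+\|\Sigma\|_{\HS}^2\leq C\epsilon\,t_\rho\log R.
\end{equation}

\paragraph{Step 3: contraction of the divergence.}
Let $\nu\ll\pi$, and decompose it by Lemma~\ref{lem:localization}. Then
$$
\E\,t_{\nu_Z}=t_\nu+I(Z;\theta)\leq t_\nu+2\cK_\nu(2),
\qquad
\E\,\cK_{\nu_Z}(2)\leq3\cK_\nu(2).
$$
Apply Proposition~\ref{prop:second-order} and \eqref{eq:two-moments} to each
component. Averaging and using the Cauchy--Schwarz inequality gives
\begin{equation}
\label{eq:recursion}
\cK_\nu(s)\leq C_j(\log R)^{2j+1}
\bigl(\sqrt\epsilon+R^{-2}+s^jR\bigr)\{t_\nu+\cK_\nu(2)\}.
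\end{equation}

Choose an integer $q\geq\max(2,5/\eta)$ and set
$$
\epsilon=R^{-4/q},\qquad s=R^{-1/q^2},\qquad j=2q^2,
\qquad\varrho=R^{-1/q}.
$$
Then $\sqrt\epsilon+R^{-2}+s^jR\leq3\varrho^2$. There is thus a threshold
$R_0(q)$ above which $s\leq1/2$, $\varrho\leq1/2$, and the coefficient in
\eqref{eq:recursion} is at most $\varrho$. Applying \eqref{eq:recursion} to
$\sqrt{u/2}\,\theta$ gives
$$
\cK_\nu(us/2)\leq\varrho\{t_\nu+\cK_\nu(u)\}\qquad(0<u\leq1).
$$
Start from $\cK_\nu(1)\leq R/2$ and iterate $q$ times. Since
$\varrho^qR=1$, we obtain $\cK_\nu\{(s/2)^q\}\leq t_\nu+1/2$.

In terms of the vector before rescaling, we have shown that the law $\pi$ of
$\vartheta=\sqrt a\,\theta$ satisfies
\begin{equation}
\label{eq:contraction}
\cK_\nu(1)\leq2+\KL(\nu\|\pi)\qquad\text{for all }\nu\ll\pi,
\end{equation}
where $a=(\epsilon/8)(s/2)^q=2^{-q-3}R^{-5/q}$. If $R\leq R_0(q)$, then
\eqref{eq:contraction} holds trivially with $a=1/R_0(q)$. In both cases
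$a\geq c_\eta R^{-\eta}$.

\paragraph{Step 4: moments of the overlap.}
Two applications of the variational formula turn \eqref{eq:contraction} into
\begin{equation}
\label{eq:dual}
\E_\vartheta\exp\{\E_gf(\vartheta+g)\}\leq e^2\,\E e^{f(g)}
\qquad\text{for all measurable }f\geq0.
\end{equation}
Let $T$ be a symmetric tensor of order $p$ with $\|T\|_{\HS}=1$, and extend
$F(x)=\langle T,x^{\otimes p}\rangle$ to a polynomial on $\mathbb C^d$. Put
$\zeta=g+ig'$. Distinct monomials in $\zeta$ are orthogonal, and a
homogeneous polynomial of degree $l$ with symmetric coefficient tensor $S$
has second absolute moment $2^ll!\,\|S\|_{\HS}^2$. The coefficient tensor of
$F^k$ has norm at most one. Thus $W=|F(\zeta)|^{2/p}$ satisfies
$\E W^{pk}\leq(2pk)^{pk}$ for all $k\geq1$. Monotonicity of $L^l$ norms
gives $\E W^l\leq\{2(l+p)\}^l$ for all integers $l\geq0$, and so
$$
\E e^{W/12}\leq\sum_{l\geq0}6^{-l}\frac{(l+p)^l}{l!}
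\leq e^p\sum_{l\geq0}(e/6)^l\leq2e^p.
$$

Take $f(y)=\E_{g'}|F(y+ig')|^{2/p}/12$. Jensen's inequality gives
$\E e^{f(g)}\leq2e^p$. The function $w\mapsto|F(\vartheta+w\zeta)|^{2/p}$ is
subharmonic on $\mathbb C$, and the law of $\zeta$ is invariant under
multiplication by unit complex numbers. Hence
$\E_gf(\vartheta+g)\geq|F(\vartheta)|^{2/p}/12$. By \eqref{eq:dual} and the
inequality $x^{p/2}\leq p^{p/2}e^x$,
$$
\E|F(\vartheta)|\leq(12p)^{p/2}\cdot2e^{p+2}\leq(Cp)^{p/2}.
$$
Taking the supremum over $T$ bounds $\|\E\vartheta^{\otimes p}\|_{\HS}$.
Finally,
$$
\E\langle\theta,\theta'\rangle^p
=a^{-p}\|\E\vartheta^{\otimes p}\|_{\HS}^2\leq(C_\eta R^\eta p)^p.
$$
This completes the proof. \qed

\end{document}
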